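# Sharp Bounds on Shrinkage in the Prediction of Ordered Random Effects

Claude

*Autonomous unpublished manuscript*

*Abstract:* Malinovsky and Rinott (2010) found a range of shrinkage factors for which a linear predictor of $m$ ordered random effects improves on the ordered observations, whatever the distributions. We enlarge this range for every $m$ and every variance ratio. The new endpoint is a weighted average of two simple quantities, and the weights are best possible for each $m$. The proof rests on a sharp inequality for the total variance of the order statistics of independent translates of one distribution. We also determine the largest distribution-free range up to an absolute constant in its second-order term, uniformly in $m$ and the variance ratio.

*Key words and phrases:* Dominance, Linear predictor, Order statistics, Poincaré inequality, Small area estimation.

## 1. Introduction

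Consider the small area model of Fay and Herriot (1979), with no covariates and equal error variances:
$$y_i=\theta_i+e_i,\qquad \theta_i=\mu+u_i,\qquad i=1,\dots,m. \tag{1.1}$$
Here $m\ge2$ and $\mu$ is unknown. The variables $u_i\sim F$ and $e_i\sim G$ are all independent, with zero means and known positive variances $\sigma_u^2$ and $\sigma_e^2$. Nothing else is assumed about $F$ and $G$. Put $\sigma_y^2=\sigma_u^2+\sigma_e^2$ and $\gamma^*=\sigma_u^2/\sigma_y^2$. The ordered effects $\theta_{(1)}\le\dots\le\theta_{(m)}$ are predicted by $\gamma y_{(i)}+(1-\gamma)\bar y$, with risk
$$r(\gamma)=E\sum_{i=1}^m\{\gamma y_{(i)}+(1-\gamma)\bar y-\theta_{(i)}\}^2 .$$
The choice $\gamma=1$ gives the ordered observations. We write $\gamma^o$ for the minimizer of $r$.

The main theorem of Malinovsky and Rinott (2010; henceforth MR), their Theorem 3, states that $r(\gamma)\le r(1)$ whenever
$$\frac{m}{m-1}(2\sqrt{\gamma^*}-1)-\frac1{m-1}(2\gamma^*-1)\le\gamma\le1. \tag{1.2}$$
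Their Theorem 4 gives the companion bound
$$\gamma^*\le\gamma^o\le\frac m{m-1}\sqrt{\gamma^*}-\frac1{m-1}\gamma^*. \tag{1.3}$$
For large $m$ they recommend $\gamma=\sqrt{\gamma^*}$. This factor also arises in the constrained Bayes methods of Louis (1984) and Ghosh (1992); see Pfeffermann (2013, Section 6.7).

The closest later work is Guha, Roy, Malinovsky and Datta (2016), who express the optimal factor through a Wasserstein distance and show how to estimate it. In (1.1), with $F$ and $G$ fixed, the large-$m$ value of $\gamma^o$ is $\sqrt{\gamma^*}(1-W_2^2/2)$, where $W_2$ is the quadratic Wasserstein distance between the standardized laws of $\theta_1$ and $y_1$. This limit does not say which factors are safe for a given $m$ when $F$ and $G$ are unknown. We know of no improvement of (1.2) for that problem.

We prove that the weights $\frac m{m-1}$ and $-\frac1{m-1}$ in (1.2) and (1.3) can be replaced by $\frac m{m+1}$ and $+\frac1{m+1}$, and that the new weights are optimal. Two consequences follow. First, the factor $\gamma^*$ always improves on the ordered observations. MR saw this in simulations, and proved it under a restriction on $\gamma^*$ or for two normal areas. Second, the factor $\sqrt{\gamma^*}$ is itself improved on, for all $F$ and $G$, by an explicit smaller factor.

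We also show that the supremum of $\gamma^o$ over $F$ and $G$ falls short of $\sqrt{\gamma^*}$ by an amount of exact order
$$\frac{\sqrt{\gamma^*}}m\min\{1,(1-\gamma^*)\log m\}.$$

Section 2 sets out the risk formulas, and Section 3 states the main results. Section 4 treats effects that are not iid. All proofs are in Section 5.

## 2. Predictors

### 2.1 Unordered effects

When $\gamma y_i+(1-\gamma)\bar y$ is used to predict $\theta_i$, the total mean squared error is
$$r^*(\gamma)=\sigma_e^2+(m-1)\{\gamma^2\sigma_e^2+(1-\gamma)^2\sigma_u^2\}.$$
This depends on $F$ and $G$ only through the variances, and it is smallest at $\gamma^*$.

### 2.2 Ordered effects

For $v\in\mathbb R^m$, let $v_{(\,)}$ be its increasing rearrangement and put $s(v)=v_{(\,)}-\bar v\mathbf 1$. By the rearrangement inequality, both maps are 1-Lipschitz in the Euclidean norm. We have $E\|s(\theta)\|^2=(m-1)\sigma_u^2$ and $E\|s(y)\|^2=(m-1)\sigma_y^2$. Separating the component along $\mathbf 1$ puts the quadratic expansion of MR in the form
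$$r(\gamma)-\sigma_e^2=E\|\gamma s(y)-s(\theta)\|^2=(m-1)\sigma_y^2(\gamma^2-2\gamma\gamma^o+\gamma^*), \tag{2.1}$$
where
$$\gamma^o=\frac{E\langle s(\theta),s(y)\rangle}{(m-1)\sigma_y^2}. \tag{2.2}$$
The Cauchy–Schwarz inequality gives $\gamma^o\le\sqrt{\gamma^*}<1$. Hence
$$r(\gamma)\le r(1)\quad\text{if and only if}\quad 2\gamma^o-1\le\gamma\le1. \tag{2.3}$$

Let $\Gamma_m(\gamma^*)$ be the supremum of $\gamma^o$ over all $F,G$ with variance ratio $\gamma^*$. The factors that satisfy $r(\gamma)\le r(1)$ for all such $F,G$ form exactly the interval $[2\Gamma_m(\gamma^*)-1,\,1]$. We call it the *distribution-free range*.

## 3. Main results

### 3.1 Arbitrary distributions and any number of areas

**Theorem 1.** *In model (1.1), $r(\gamma)\le r(1)$ whenever*
$$\frac{m}{m+1}(2\sqrt{\gamma^*}-1)+\frac1{m+1}(2\gamma^*-1)\le\gamma\le1. \tag{3.1}$$
*For each $m$, the statement becomes false if the two weights are replaced by constants $w$ and $1-w$ with $w<m/(m+1)$.*

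The left endpoint of (3.1) lies strictly below $2\sqrt{\gamma^*}-1$, and that of (1.2) lies strictly above it. Thus the range is enlarged for all $m$ and $\gamma^*$.

**Corollary 1.** *If*
$$\gamma^*\le\Big(\frac{\sqrt{(m+1)^2+1}-m}{2}\Big)^2,$$
*then $r(\gamma)\le r(1)$ for all $\gamma\in[0,1]$.*

This threshold always exceeds $1/4$, while the threshold in Corollary 1 of MR is always less than $1/4$. For $m=2$ the two values are about $0.338$ and $0.086$.

**Corollary 2.** *For all $m$, $F$ and $G$, we have $r(\gamma)\le r(1)$ for all $\gamma\in[\gamma^*,1]$.*

This removes the hypothesis $\gamma^*\le(m-1)^2/(m+1)^2$ from Corollary 2 of MR.

The main tool is a bound on how much variance can be lost by sorting.

**Lemma 1.** *Fix $v\in\mathbb R^m$ and let $y_j=v_j+e_j$, where the $e_j$ are iid with variance $\sigma^2<\infty$. Then*
$$\sum_{i=1}^m\operatorname{Var}(y_{(i)})\ge\frac{2m}{m+1}\,\sigma^2. \tag{3.2}$$
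*Equivalently,*
$$E\|s(y)-Es(y)\|^2\ge\frac{m-1}{m+1}\,\sigma^2. \tag{3.3}$$
*Equality holds if $v_j=j/(m+1)$ and $e_j$ is uniform on $\{0,\dots,q-1\}$, for any integer $q\ge2$. In that case $Es(y)=q\,s(v)$.*

The case $v=0$ is not new. It follows from the spectrum of the Bernstein–Durrmeyer operator (Derriennic (1981)), and is related to the bound $\sqrt{(m-1)/(m+1)}$ on the correlation between an observation and its rank (see Zhang (2021)). The point of Lemma 1 is that the same constant holds under arbitrary shifts.

**Theorem 2.** *In model (1.1), for $0\le\gamma\le1$,*
$$r(\gamma)-\sigma_e^2\ge\frac{r^*(\gamma)-\sigma_e^2}{m+1}, \tag{3.4}$$
*and*
$$\gamma^*\le\gamma^o\le\gamma_m:=\frac m{m+1}\sqrt{\gamma^*}+\frac1{m+1}\gamma^*. \tag{3.5}$$
*For each $m$ and $\gamma^*$, the infimum of $\gamma^o$ over $F,G$ is $\gamma^*$. For each $m$,*
$$\lim_{\gamma^*\to0}\frac{\Gamma_m(\gamma^*)}{\sqrt{\gamma^*}}=\frac m{m+1}. \tag{3.6}$$

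Since $\gamma^o\le\gamma_m<\sqrt{\gamma^*}$, formula (2.1) gives $r(\gamma_m)<r(\sqrt{\gamma^*})$ for every $F$ and $G$.

### 3.2 A uniform approximation for the distribution-free range

The weights in (3.1) do not depend on $\gamma^*$. The next theorem shows how much more can be gained by a bound of any form.

**Theorem 3.** *There are absolute constants $0<c<C<\infty$ such that, for all $m\ge2$ and $0<\gamma^*<1$,*
$$c\,\frac{\min\{1,(1-\gamma^*)\log m\}}{m}\le 1-\frac{\Gamma_m(\gamma^*)}{\sqrt{\gamma^*}}\le C\,\frac{\min\{1,(1-\gamma^*)\log m\}}{m}.$$

The gap $\sqrt{\gamma^*}-\gamma_m$ therefore has the correct order when $m$ is bounded or $\gamma^*$ is bounded away from 1. In general, the true gap is larger by a factor of order $\min\{\log m,(1-\gamma^*)^{-1}\}$. We have not optimized $c$ and $C$.

### 3.3 Arbitrary distributions and $m=2$

**Theorem 4.** *For $m=2$ we have $\Gamma_2(\gamma^*)\le(1+5\gamma^*)/6$, with equality when $\gamma^*\ge1/4$.*

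For $\gamma^*\ge1/4$, the distribution-free range is thus exactly $[(5\gamma^*-2)/3,\,1]$. Together with Corollary 1, this shows that for two areas the range contains $[0,1]$ if and only if $\gamma^*\le2/5$. We do not have an exact formula for $\Gamma_m$ in the remaining cases.

## 4. Fixed or dependent effects

Lemma 1 places no condition on $v$, so part of the improvement needs no model for the effects. Let $\theta$ be any square-integrable vector, possibly nonrandom, that is independent of the iid errors. Define $\sigma_u^2=E\|s(\theta)\|^2/(m-1)$, assume it is positive, and define $\sigma_y^2$ and $\gamma^*$ as before. Formulas (2.1)–(2.3) remain valid.

**Theorem 5.** *In this setting,*
$$\gamma^o\le\sqrt{\frac{\gamma^*(m+\gamma^*)}{m+1}}.$$
*For every $m\ge2$ and every integer $q\ge2$, equality is attained by a model with $\gamma^*=m/\{(m+1)q^2-1\}$.*

This bound is also less than $\sqrt{\gamma^*}$. By (2.3), dominance holds on a range larger than (1.2) even when the effects are not iid.

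## 5. Appendix: Proofs

In model (1.1) we may take $\mu=0$, so that $\theta=u$. Write $\lambda=\sqrt{\gamma^*}$.

**Proof of Theorem 1.** We use Theorem 2, which is proved below. The left endpoint of (3.1) is $2\gamma_m-1$, so (2.3) and (3.5) give the first assertion. If $w<m/(m+1)$, then (3.6) gives $\Gamma_m(\gamma^*)>w\lambda+(1-w)\lambda^2$ for small $\lambda$. By (2.3), the corresponding larger range then fails for some $F,G$. ∎

**Proof of Corollaries 1 and 2.** The inequality $2\gamma_m-1\le0$ is equivalent to $\lambda^2+m\lambda\le(m+1)/2$. Solving for $\lambda$ gives Corollary 1. Corollary 2 follows from $2\gamma_m-1\le2\lambda-1\le\lambda^2$. ∎

**Proof of Lemma 1.** The left sides of (3.2) and (3.3) differ by $m\operatorname{Var}\bar y=\sigma^2$, so the two forms are equivalent.

To prove them, we may assume that $Ee_j=0$ and that the distribution function $G$ of $e_j$ has a positive continuous density $g$. Indeed, we can add independent $N(0,\eta^2)$ variables to the $e_j$ and let $\eta\to0$, because sorting is Lipschitz. Below, $e,e',e''$ are independent scalars with law $G$, and $\sum_{j\ne k}$ runs over ordered pairs.

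*Step 1: a weighted Poincaré inequality.* Put
$$K(t)=\frac1{m(m-1)}\sum_{j\ne k}G(t+v_j-v_k).$$
We claim that every bounded $C^1$ function $\alpha$ satisfies
$$\operatorname{Var}\alpha(e)\le\frac12\int G(t)\{1-G(t)\}\frac{\alpha'(t)^2}{K'(t)}\,dt. \tag{5.1}$$
For $v=0$ this is the classical Poincaré inequality for the Legendre operator.

The function $K$ is the distribution function of $e''+W$, where $W=v_k-v_j$ for an independent, uniformly chosen ordered pair $j\ne k$. The variable $W$ is symmetric. Fix $t$ and let $p=G(t)$. The symmetry $(e,e'',W)\mapsto(e'',e,-W)$ gives
$$E[K(e);\,e<t]\ge P(e''+W<e,\ e<t,\ e''<t)=p^2/2.$$
In the same way, $E[1-K(e');\,e'>t]\ge(1-p)^2/2$. Therefore
$$E[K(e')-K(e);\,e<t<e']\le p\Big\{1-p-\frac{(1-p)^2}2\Big\}-(1-p)\frac{p^2}2=\frac{p(1-p)}2 .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\alpha(e)=E[\{\alpha(e')-\alpha(e)\}^2;\,e<e']\le E\Big[\{K(e')-K(e)\}\int_e^{e'}\frac{\alpha'(t)^2}{K'(t)}dt;\ e<e'\Big].$$
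Fubini's theorem now gives (5.1).

*Step 2: the variance of rank scores.* Fix $a\in\mathbb R^m$, let $R_j$ be the rank of $y_j$, and define
$$A_j(x)=E(a_{R_j}\mid y_j=x),\qquad \alpha(t)=\frac1m\sum_jA_j(v_j+t).$$
We show that
$$\sum_j\operatorname{Var}(a_{R_j})\ge\frac{m(m+1)}{m-1}\operatorname{Var}\alpha(e). \tag{5.2}$$

For $j\ne k$, let $N_{jk}(x)=\#\{l\ne j,k:\ y_l<x\}$ and
$$\Delta_{jk}(x)=E\big(a_{N_{jk}(x)+2}-a_{N_{jk}(x)+1}\big)=\Delta_{kj}(x).$$
The function $A_j(x)$ is a multi-affine polynomial in the probabilities $G(x-v_k)$, $k\ne j$, and its partial derivatives are the $\Delta_{jk}(x)$. Hence
$$m\alpha'(t)=\sum_{j\ne k}\Delta_{jk}(v_j+t)\,g(t+v_j-v_k).$$
The Cauchy–Schwarz inequality gives
$$\sum_{j\ne k}\Delta_{jk}(v_j+t)^2g(t+v_j-v_k)\ge\frac m{m-1}\,\frac{\alpha'(t)^2}{K'(t)}. \tag{5.3}$$

We next use the projection method of Hájek (1968). Given $y_k=x$, the indicators $1\{y_j<x\}$, $j\ne k$, are independent. The regression coefficient of $a_{R_k}$ on the $j$th indicator is $\Delta_{jk}(x)$. By Bessel's inequality,
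$$\operatorname{Var}(a_{R_k}\mid y_k=x)\ge\sum_{j:\,j\ne k}\Delta_{jk}(x)^2\,G(x-v_j)\{1-G(x-v_j)\}.$$
Integrate against $g(x-v_k)\,dx$, sum over $k$, and substitute $x=v_j+t$ in the $(j,k)$ term. Using (5.3) and then (5.1), we obtain
$$\sum_kE\operatorname{Var}(a_{R_k}\mid y_k)\ge\frac m{m-1}\int G(1-G)\frac{\alpha'^2}{K'}\,dt\ge\frac{2m}{m-1}\operatorname{Var}\alpha(e).$$
Convexity of the variance also gives
$$\sum_k\operatorname{Var}E(a_{R_k}\mid y_k)=\sum_k\operatorname{Var}A_k(v_k+e)\ge m\operatorname{Var}\alpha(e).$$
Adding the last two inequalities proves (5.2).

*Step 3: duality.* Put $b_j=Ea_{R_j}$ and $\beta=m(m-1)/(m+1)$. The ranks form a permutation, so the left side of (5.2) equals $\|a\|^2-\|b\|^2$. Thus
$$\begin{aligned}\langle a,Ey_{(\,)}\rangle&=E\sum_ja_{R_j}(v_j+e_j)=\langle b,v\rangle+m\operatorname{Cov}(e,\alpha(e))\\&\le\|b\|\,\|v\|+\sqrt{\beta\sigma^2}\,\sqrt{\|a\|^2-\|b\|^2}\\&\le\|a\|\sqrt{\|v\|^2+\beta\sigma^2}.\end{aligned}$$
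Taking $a=Ey_{(\,)}$ gives $\|Ey_{(\,)}\|^2\le\|v\|^2+\beta\sigma^2$. Since $E\|y_{(\,)}\|^2=\|v\|^2+m\sigma^2$ and $m-\beta=2m/(m+1)$, inequality (3.2) follows.

*Step 4: equality.* In the stated example, condition on the numbers of $y_j$ in the intervals $(l,l+1)$, $0\le l<q$. If an interval contains $n$ points, their indices form a uniform $n$-subset of $\{1,\dots,m\}$. The $i$th smallest index has mean $i(m+1)/(n+1)$, so the $i$th smallest point in that interval has mean $l+i/(n+1)$.

An iid uniform sample on $(0,q)$ has the same distribution of counts and the same conditional means. Hence $Ey_{(i)}=qi/(m+1)$, and so $Es(y)=q\,s(v)$. Now $\sigma^2=(q^2-1)/12$ and $\|s(v)\|^2=\beta/12$. The left side of (3.3) is therefore
$$(m-1)\sigma^2-(q^2-1)\|s(v)\|^2=(m-1-\beta)\sigma^2=\frac{m-1}{m+1}\sigma^2. \qquad ∎$$

**Proof of Theorem 2.** Let $M(v)=E\,s(v+e)$, where $e$ is again the vector of errors. The errors are exchangeable, and $s$ is invariant under permutations and common shifts. Hence $M(v)=M(s(v))$. Since $s$ is 1-Lipschitz,
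$$\|M(v)-M(v')\|\le\|s(v)-s(v')\|. \tag{5.4}$$

Put $Z(\theta)=s(\theta)-\gamma M(\theta)$. Conditioning on $\theta$ in (2.1) gives
$$r(\gamma)-\sigma_e^2=\gamma^2E\|s(y)-M(\theta)\|^2+E\|Z(\theta)\|^2.$$
By (3.3) with $v=\theta$, the first term is at least $\frac{m-1}{m+1}\gamma^2\sigma_e^2$. For the second term, let $\theta'$ be an independent copy of $\theta$. We apply (5.4), and then (3.3) with $v=0$ and the $u_j$ as errors:
$$\begin{aligned}E\|Z(\theta)\|^2&\ge\tfrac12E\|Z(\theta)-Z(\theta')\|^2\\&\ge\tfrac12(1-\gamma)^2E\|s(\theta)-s(\theta')\|^2\ge\frac{m-1}{m+1}(1-\gamma)^2\sigma_u^2.\end{aligned}$$
This proves (3.4).

At $\gamma=\lambda$, after division by $(m-1)\sigma_y^2$, inequality (3.4) reads
$$2\lambda(\lambda-\gamma^o)\ge\frac{2\lambda^2(1-\lambda)}{m+1}.$$
This is the upper bound in (3.5). The lower bound is due to MR. By rearrangement,
$$E\langle s(\theta),s(y)\rangle\ge E\sum_i(\theta_i-\bar\theta)(y_i-\bar y)=(m-1)\sigma_u^2 .$$

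To approach the lower bound, fix $F$. Let $e_j=\pm\sigma_e/\sqrt p$ with probability $p/2$ each, and $e_j=0$ otherwise. Then
$$|E\langle s(\theta),s(y)-s(\theta)\rangle|\le E\|s(\theta)\|\,E\|e\|\le E\|s(\theta)\|\,m\sigma_e\sqrt p .$$
Hence $\gamma^o\to\gamma^*$ as $p\to0$.

Finally, let $F$ and $G$ be uniform. The formula for the means of uniform order statistics gives $\langle Es(\theta),Es(e)\rangle=\frac{m(m-1)}{m+1}\sigma_u\sigma_e$. Also $\|s(y)-s(e)\|\le\|s(\theta)\|$. By (2.2) and independence,
$$\gamma^o\ge\frac m{m+1}\lambda\sqrt{1-\lambda^2}-\lambda^2.$$
Together with (3.5), this proves (3.6). ∎

The proof of Theorem 3 needs one more lemma. It is an analogue, for two dependent samples, of the bound of Bobkov and Ledoux (2019) on empirical Wasserstein distances in terms of $\int F(1-F)/f$.

**Lemma 2.** *Let $(u_j,X_j)$ be iid pairs. Suppose both coordinates have distribution function $F$, with a density $f$ that is positive on $(-T,T)$. Put*
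$$J(x)=P(u_1\le x<X_1)=P(X_1\le x<u_1),$$
*and let $\kappa(x)=\max\{-T,\min(x,T)\}$. Then*
$$E\sum_{i=1}^m\{\kappa(X_{(i)})-\kappa(u_{(i)})\}^2\le16\int_{-T}^T\frac{J(x)}{f(x)}\,dx.$$

**Proof.** For $x<x'$, let $\xi_j=1\{u_j\le x\}-1\{X_j\le x'\}$ and $D_n=\xi_1+\dots+\xi_n$. Exactly $(D_m)_+$ indices $i$ satisfy both $u_{(i)}\le x$ and $X_{(i)}>x'$. Therefore
$$\sum_i\{\kappa(X_{(i)})-\kappa(u_{(i)})\}_+^2=2\iint_{-T<x<x'<T}(D_m)_+\,dx\,dx'. \tag{5.5}$$
Put $a=P(\xi_1=1)$ and $w=F(x')-F(x)$. Then $a\le\min\{J(x),J(x')\}$ and $P(\xi_1=-1)=a+w$.

For $n\le m$ we have $E(D_n\mid D_m)=nD_m/m$, so $E(D_n)_+\ge(n/m)E(D_m)_+$. Let $N$ be an independent Poisson variable with mean $m/2$. By Markov's inequality,
$$E[N;\,N\le m]=\frac m2P(N\le m-1)\ge\frac m4 .$$
Hence
$$E(D_m)_+\le4E(D_N)_+=4E(Z_a-P_w)_+=:\psi(a,w).$$
Here $Z_a$ is the difference of two independent Poisson variables with mean $ma/2$, and $P_w$ is an independent Poisson variable with mean $mw/2$.

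By Jensen's inequality, $\psi$ is nondecreasing in $a$. Since $\int_0^\infty P(P_w=n)\,dw=2/m$ for every $n\ge0$,
$$\int_0^\infty\psi(a,w)\,dw=\frac4mE[(Z_a)_+\{(Z_a)_++1\}]\le\frac8mE[(Z_a)_+^2]=4a.$$
The inequality $z+1/z\ge2$ for $z>0$ gives
$$\psi(a,w)\le\frac12\psi(J(x),w)\frac{f(x')}{f(x)}+\frac12\psi(J(x'),w)\frac{f(x)}{f(x')}.$$
Integrate the first term in $x'$ first and the second in $x$ first, using $w$ as the variable. The expectation of (5.5) is then at most $8\int_{-T}^TJ/f$. Exchanging $u$ and $X$ bounds the negative parts in the same way. ∎

**Proof of Theorem 3.** Put
$$\delta=1-\lambda,\qquad L=\min\{\log m,\,1/\delta\},\qquad Q=(m-1)(1-\gamma^o/\lambda).$$
Note that $L\ge\log2$ and $\delta\le1-\gamma^*\le2\delta$. It therefore suffices to show that $\inf_{F,G}Q$ lies between two positive absolute multiples of $\delta L$.

Write $X_j=\lambda y_j=\lambda u_j+\varepsilon_j$. The variance of $\varepsilon_j=\lambda e_j$ is $\tau^2=(1-\lambda^2)\sigma_u^2\ge\delta\sigma_u^2$. By (2.1) and the identity $mE(\bar X-\bar u)^2=2\delta\sigma_u^2$,
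$$S:=E\|X_{(\,)}-u_{(\,)}\|^2=2\sigma_u^2(Q+\delta). \tag{5.6}$$

*Lower bound.* We prove that
$$S\ge\tau^2L/11520 \tag{5.7}$$
whenever $L$ exceeds a sufficiently large absolute constant. By (5.6), this gives $Q\ge\delta(L/23040-1)$, which is the required bound for large $L$. For bounded $L$ it is enough that $Q\ge\delta/3$, which follows from (3.5).

In proving (5.7) we may assume $S\le\tau^2L$. Since $L$ is large, so are both $m$ and $1/\delta$.

*Step 1: projection.* Let $H$ denote both the law and the distribution function of $X_1$. Let $\phi(x)$ be the expected sorted vector of $(x,X_2,\dots,X_m)$. Its coordinates are Lipschitz, with
$$\phi_i'(x)=P\{\mathrm{Bin}(m-1,H(x))=i-1\}\quad\text{a.e.}$$

For each $j$, consider the square-integrable functions of $(u_j,\varepsilon_j)$ with conditional mean zero given $u_j$. These $m$ spaces are orthogonal to each other and to all functions of $u$. The projection of $X_{(\,)}-u_{(\,)}$ on the $j$th space is $\phi(X_j)-E\{\phi(X_j)\mid u_j\}$. By Bessel's inequality,
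$$S\ge\frac m2E\|\phi(\lambda u_1+\varepsilon)-\phi(\lambda u_1+\varepsilon')\|^2, \tag{5.8}$$
where $\varepsilon,\varepsilon'$ are independent copies of $\varepsilon_1$, independent of $u_1$.

Let $B\subset[x,x']$ be an interval of length $|B|$. By Chebyshev's inequality, each binomial variable above lies within $\sqrt m$ of its mean with probability at least $3/4$. Hence there is a set of at most $mH(B)+3\sqrt m$ indices $i$ over which the numbers $\int_B\phi_i'$ sum to at least $3|B|/4$. Since $\phi_i'\ge0$, the Cauchy–Schwarz inequality gives
$$m\|\phi(x')-\phi(x)\|^2\ge\frac{9}{16}\,\frac{|B|^2}{H(B)+3m^{-1/2}}. \tag{5.9}$$

*Step 2: discretization.* Fix values $\varepsilon,\varepsilon'$ with $t=|\varepsilon-\varepsilon'|\ge\tau$. Put $h=t/6$ and $x_0=(\varepsilon+\varepsilon')/(2\delta)$. For $n\in\mathbb Z$, define
$$C_n=x_0+h[n-\tfrac12,n+\tfrac12),\qquad \pi_n=P(u_1\in C_n),$$
and let $B_n$ be the middle third of $C_n$.

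If $X_{(i)}\in B_n$, then either $u_{(i)}\in C_n$ or $|X_{(i)}-u_{(i)}|\ge h/3$. Counting such indices and taking expectations gives
$$H(B_n)\le\pi_n+\frac{9S}{mh^2}\le\pi_n+\frac{324\log m}m\le\pi_n+m^{-1/2}.$$

If $u_1\in C_n$, the interval between $\lambda u_1+\varepsilon$ and $\lambda u_1+\varepsilon'$ has half-length $3h$, and its midpoint is within $h/2$ of $x_0+\lambda nh$. It therefore contains every $B_{n'}$ with $|n'-\lambda n|\le2$. Put $\eta=4m^{-1/2}$. Averaging (5.9) over $u_1$ gives
$$mE_{u_1}\|\phi(\lambda u_1+\varepsilon)-\phi(\lambda u_1+\varepsilon')\|^2\ge\frac{t^2}{576}\,V, \tag{5.10}$$
where
$$V=\sum_n\frac{\pi_n}{\eta+\min_{|n'-\lambda n|\le2}\pi_{n'}}.$$

*Step 3: the bound $V\ge L/10$.* Let $n_0$ maximize $\pi_n$. Reflecting the indices if necessary, assume $n_0\le0$. If $\pi_{n_0}\le m^{-1/4}$, then $V\ge1/(\eta+\pi_{n_0})\ge m^{1/4}/5\ge L/10$.

Suppose instead that $\pi_{n_0}>m^{-1/4}$, so in particular $\pi_{n_0}\ge\eta$. Put $N=\lfloor1/(2\delta)\rfloor$ and define $n_{l+1}=\lfloor\lambda n_l\rfloor+2$. Then $|n_{l+1}-\lambda n_l|\le2$, and $n_l\le2l$ by induction. For $l<N$ it follows that
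$$n_{l+1}>n_l+1-\delta n_l\ge n_l .$$
Thus $n_0,\dots,n_N$ are distinct.

Let $d$ be the first $l\le N$ with $\pi_{n_l}<\eta$, and let $d=N$ if there is none. Put $w_l=\eta+\pi_{n_l}$. Using $z\ge1+\log z$,
$$V\ge\frac12\sum_{l=0}^{d-1}\frac{w_l}{w_{l+1}}\ge\frac12\Big(d+\log\frac{w_0}{w_d}\Big).$$
The logarithm is nonnegative by the choice of $n_0$. If $d=N$, then $V\ge N/2\ge L/10$. If $d<N$, then $w_0/w_d\ge m^{1/4}/8$, and again $V\ge L/10$ because $m$ is large.

Finally, $E(\varepsilon-\varepsilon')^2=2\tau^2$, so $E[t^2;\,t\ge\tau]\ge\tau^2$. Combining this with (5.8) and (5.10) proves (5.7).

*Upper bound.* We construct a model in which $X_1$ and $u_1$ have the same law. Let $p=\delta L\le1$. Let $\varepsilon_1$ be uniform on $[-1,1]$ with probability $p$, and zero otherwise. Take $G$ to be the law of $\varepsilon_1/\lambda$. Take $F$ to be the law of $\sum_{n\ge0}\lambda^n\varepsilon^{(n)}$, where the $\varepsilon^{(n)}$ are independent copies of $\varepsilon_1$.

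Then $X_1=\lambda u_1+\varepsilon_1$ has law $F$, the variance ratio is $\lambda^2$, and
$$\sigma_u^2=\frac p{3(1-\lambda^2)}\ge\frac L6,\qquad |u_1|\le\frac1\delta,\qquad |X_1-u_1|=|\varepsilon_1-\delta u_1|\le2.$$

Convolutions of symmetric unimodal laws are symmetric unimodal (Wintner (1938)), and so are their weak limits. Almost surely some $\varepsilon^{(n)}$ is drawn from the uniform law, so $F$ is absolutely continuous. Its support is $[-1/\delta,1/\delta]$. Hence $F$ has a symmetric density $f$ that is positive and nonincreasing on $(0,1/\delta)$.

Let $x>0$. On the event $X_1\le x<u_1$ we have $u_1\le x+2$, and so
$$0<u_1-x\le\delta(x+2)+|\varepsilon_1|.$$
Condition on $\varepsilon_1$ and use the monotonicity of $f$. By symmetry, the result is
$$J(x)\le f(x)\{\delta(|x|+2)+p\}\quad\text{for } x\ne0 .$$
Apply Lemma 2 with $T=\min\{3\log m,1/\delta\}$. Since $T\le3L$ and $2\le3L$,
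$$E\sum_i\{\kappa(X_{(i)})-\kappa(u_{(i)})\}^2\le32\,T\delta(T+2+L)\le672\,\delta L^2. \tag{5.11}$$

It remains to bound the contribution of $\rho(x)=x-\kappa(x)$. This vanishes if $T=1/\delta$. Otherwise $T=3\log m$ and $L=\log m$. The function $\rho$ is nondecreasing, 1-Lipschitz, and zero on $[-T,T]$. By rearrangement and independence,
$$\begin{aligned}E\sum_i\{\rho(X_{(i)})-\rho(u_{(i)})\}^2&\le mE[(\varepsilon_1-\delta u_1)^2;\,|u_1|>T-2]\\&\le2mp\,E[1+|u_1|;\,|u_1|>T-2].\end{aligned}$$
The second line uses $E\varepsilon_1^2=p/3$ and $\delta^2u_1^2\le\delta|u_1|\le2p|u_1|$.

For $|z|\le1$ we have $(\sinh z)/z\le1+z^2/5$, and so $E\exp(z\varepsilon_1)\le\exp(pz^2/5)$. Hence
$$E\exp|u_1|\le2\exp\frac{p}{5(1-\lambda^2)}\le2m^{1/5}.$$
Since $1+z\le2\exp(z/2)$,
$$E[1+|u_1|;\,|u_1|>T-2]\le2\exp(1-T/2)\,E\exp|u_1|\le11/m .$$
The contribution of $\rho$ is therefore at most $22\,\delta L$.

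Together with (5.11), this gives $S\le2(672\,\delta L^2+22\,\delta L)$. By (5.6) and $\sigma_u^2\ge L/6$, we have $Q\le3S/L$, which is at most an absolute multiple of $\delta L$. ∎

**Proof of Theorem 4.** Put $U=u_1-u_2$ and $W=e_1-e_2$. The variable $W$ is symmetric and independent of $U$, so (2.2) gives
$$2\sigma_y^2\gamma^o=E[|U|\,|U+W|]=E[|U|\max(|U|,|W|)]=2\sigma_u^2+E[|U|(|W|-|U|)_+].$$
Let $\{z\}$ denote the fractional part of $z$. For $w>0$ and all real $x$,
$$|x|(w-|x|)_+\le w^2\{x/w\}(1-\{x/w\})=w^2\Big(\frac16-\sum_{n\ge1}\frac{\cos(2\pi nx/w)}{\pi^2n^2}\Big).$$
As $U$ is a difference of iid variables, $E\cos(tU)\ge0$ for every $t$. Thus $E[|U|(w-|U|)_+]\le w^2/6$. Averaging over $w=|W|$ gives
$$\gamma^o\le\gamma^*+\frac{1-\gamma^*}6=\frac{1+5\gamma^*}6 .$$

For equality, let $F$ be uniform on $[-\frac12,\frac12]$ and let $G$ be a centered Bernoulli$(p)$ law. Then $|W|\in\{0,1\}$ and $E[|U|(1-|U|)]=1/6$, so the bound is attained. As $p$ ranges over $(0,\frac12]$, the ratio $\gamma^*=1/(1+12p(1-p))$ ranges over $[\frac14,1)$. ∎

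**Proof of Theorem 5.** Let $M$ be as in the proof of Theorem 2. Applying (3.3) conditionally on $\theta$,
$$E\|M(\theta)\|^2\le(m-1)\sigma_y^2-\frac{m-1}{m+1}\sigma_e^2=(m-1)\sigma_y^2\,\frac{m+\gamma^*}{m+1}.$$
The numerator of (2.2) equals $E\langle s(\theta),M(\theta)\rangle$, so the Cauchy–Schwarz inequality gives the bound.

Now take $\theta_j=j/(m+1)$, and let $G$ be the centered uniform law on $q$ points with unit spacing. By Lemma 1, (3.3) is an equality and $M(\theta)=q\,s(\theta)$. Both steps above are therefore equalities. Here $\sigma_u^2=m/\{12(m+1)\}$ and $\sigma_e^2=(q^2-1)/12$, which gives the stated value of $\gamma^*$. ∎
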